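# Meta-Learning with Network Pruning and Retraining: Sharp Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning the initialization of a meta-learner limits its capacity to overfit the training tasks. The generalization theorem of Tian, Liu, Yuan and Liu supports this idea, but it treats one adaptation step and sparse networks only, whereas their algorithm returns a dense, retrained network. We strengthen the theorem under the same assumptions on the loss. For sparse initializations, we determine the worst-case uniform generalization gap up to universal constants, for every learning rate and number of adaptation steps. We then extend the guarantee to the dense output. If the sparse initializations have entropy $D$ and retraining amplifies perturbations by a factor $\kappa$, then $O(D+\kappa\sqrt D)$ tasks suffice for constant accuracy. The optimal uniform-stability bound, combined with a covering argument, requires order $\kappa D$ tasks. A matching lower bound shows that the new dependence cannot be improved for full-batch retraining.

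## 1 Introduction

Optimization-based meta-learning uses past tasks to find an initialization from which a few gradient steps solve a new task [2,3]. A large network can overfit the past tasks themselves. Tian et al. [1] address this by keeping only $k$ of the $p$ weights in the initialization. They consider $M$ training tasks, a $B$-bounded, $G$-Lipschitz and $H$-smooth loss, and one adaptation step of size $\eta$. Their main theorem bounds the generalization gap of all $k$-sparse initializations of norm at most $R$, with probability $1-\delta$, by

$$
O\left(B\sqrt{\frac{k\log\big(p\sqrt M\,GR(1+\eta H)/(Bk)\big)+\log(1/\delta)}{M}}\right).\tag{1}
$$

**Challenge and motivation.** The algorithm of [1] ends by releasing the pruned weights and retraining all of them, and the ablation study there finds this phase essential. Bound (1) does not apply to the resulting dense network. Tian et al. suggest informally that algorithmic stability [6] should fill the gap.

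The difficulty is that retraining starts from a point chosen using the same tasks. A union bound over possible starting points requires a failure probability $e^{-D}$ for each, where $D$ is about $k\log(ep/k)$. At that confidence, the optimal bound for uniformly stable algorithms multiplies the stability parameter by $D$ [13,14]. In addition, (1) comes with no lower bound and does not cover multi-step adaptation.

**Our contribution.**

- We find the worst-case rate for sparse initializations with $t$ adaptation steps, up to universal constants (Theorems 1 and 2). Removing $\sqrt M$ from the logarithm in (1) is routine chaining. The substance is a two-term rate that is sharp in all parameters simultaneously.
- We bound the gap of the dense output, uniformly over the sparse starting point (Theorem 3). The stability parameter is multiplied by about $\sqrt D$ rather than $D$. In particular, (1) itself holds for the dense network as long as $\kappa\le\sqrt{M/\log M}$.
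- We prove a lower bound for retraining (Theorem 4). It matches the resulting task complexity up to constants at constant accuracy, and up to $\sqrt{\log(1/\varepsilon)}$ at accuracy $\varepsilon$.

## 2 Related Work

**Optimization-based meta-learning.** The expansion factor $(1+\eta H)^t$ is familiar from the convergence analysis of multi-step MAML [7]. Stability-based generalization bounds were obtained by Fallah et al. [8] for strongly convex objectives and by Al-Shedivat et al. [9] for stochastic gradient meta-training. These results do not cover a restart from an arbitrary data-dependent sparse point.

**Network pruning.** The algorithm of [1] builds on dense-sparse-dense training (DSD) [4] and iterative hard thresholding (IHT) [5]. Wang et al. [10] later proved a PAC-Bayes bound for pruning in the inner loop. That bound concerns randomized base learners and involves no dense retraining.

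**Algorithmic stability.** Feldman and Vondrák [11] and Bousquet et al. [12] proved nearly optimal tail bounds for $\gamma$-uniformly stable algorithms. Nguyen-Cung and Nguyen [13] improved them to $O(\gamma\log(1/\delta)+B\sqrt{\log(1/\delta)/M})$, and Dewasurendra [14] showed that this is optimal. Foster et al. [15] developed a general framework combining stability with uniform convergence.

Our proof borrows the idea of a multiscale decomposition from [11,12], but uses a different property of gradient iterations: deleting $m$ *random* tasks moves the output by an amount proportional to $\sqrt m$. Our lower bound for retraining uses the exponential shifts of Miller, Peng and Xu [16]. Its selection of one extreme feature by a margin is related to the construction in [14].

## 3 Method

### 3.1 Problem Setup

The training tasks $S=(T_1,\dots,T_M)$ are i.i.d. A task $T$ has a support loss $f_T$ and a query loss $g_T$, each an average of per-example losses. We make the following assumption throughout.

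**Assumption 1.** Each per-example loss is a $G$-Lipschitz, $H$-smooth function from $\mathbb R^p$ to $[0,B]$.

These are the hypotheses of [1, Theorem 1]. As in the proof given there, they are also used at adapted parameters.

Theorems 2 and 3 use the normalization

$$G^2/H\le B\le GR.\tag{2}$$

The first inequality is no restriction. If $\|\nabla f(\theta)\|=a$, comparing the values of $f$ at $\theta\pm\nabla f(\theta)/H$ gives $B\ge a^2/H$. So $G$ may be replaced by $\min\{G,\sqrt{BH}\}$. The second inequality can be arranged by enlarging $R$.

**Notation.** Vector norms are Euclidean, $[m]=\{1,\dots,m\}$, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. For a function $h$ of a task and $I\subseteq[M]$, write $Ph=\mathbb E_Th(T)$ and $P_Ih=|I|^{-1}\sum_{i\in I}h(T_i)$.

### 3.2 Sparse Initialization with Multi-Step Adaptation

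Let $\Phi_T$ be the $t$-fold composition of $\theta\mapsto\theta-\eta\nabla f_T(\theta)$, where $\eta>0$ and $t\ge1$. Define

$$
F(\theta;T)=g_T(\Phi_T(\theta)),\qquad \mathcal R(\theta)=PF(\theta;\cdot),\qquad \mathcal R_S(\theta)=P_{[M]}F(\theta;\cdot).
$$

For $1\le k\le p$, let $\Theta_k=\{\theta:\|\theta\|\le R,\ \|\theta\|_0\le k\}$. This set contains the layer-wise constraint set of [1] when $k=\sum_lk_l$. Put

$$
d(x)=k\log\Big(\frac{ep}{k}(1+x)\Big),\qquad \Lambda=(1+\eta H)^t,\qquad B_t=\min\{B,\eta tG^2\}.
$$

Counting supports and comparing volumes shows that $\Theta_k$ has an $r$-net of size at most $\binom pk(1+2R/r)^k\le e^{d(2R/r)}$. Each $F(\cdot;T)$ is $G\Lambda$-Lipschitz.

### 3.3 Generalization Analysis

For $\delta\in(0,1)$, define

$$
\Psi(a,b)=a\min\left\{1,\sqrt{\frac{d(b/a)+\log(1/\delta)}M}\right\}.
$$

This function is nondecreasing in both arguments.

**Theorem 1.** *With probability at least $1-\delta$,*

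$$
\sup_{\theta\in\Theta_k}|\mathcal R(\theta)-\mathcal R_S(\theta)|\le C\big[\Psi(B,GR)+\Psi(B_t,\Lambda GR)\big].
$$

The right side is at most $2C\Psi(B,\Lambda GR)$. For $t=1$ and $B\le GR$, this gives (1) with $\sqrt M$ in the logarithm replaced by a constant. Moreover, $H$ enters only through a term of order at most $\eta tG^2$, so the bound stays informative for arbitrarily large $H$ when $\eta t$ is small.

**Theorem 2.** *There is a universal $\delta_0>0$ with the following property. For all parameters satisfying (2), $p\ge2$ and $\delta\le\delta_0$, some task distribution obeying Assumption 1 has, with probability greater than $\delta$,*

$$
\sup_{\theta\in\Theta_k}|\mathcal R(\theta)-\mathcal R_S(\theta)|\ge c\big[\Psi(B,GR)+\Psi(B_t,\Lambda GR)\big].
$$

**Remark 1.** In the construction, all examples within a task coincide. The lower bound therefore holds for any support and query set sizes. In particular, the entropy cost $kt\log(1+\eta H)$ of a long inner loop is unavoidable, even for small $\eta$ and many shots.

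## 4 Algorithm

### 4.1 Reptile with Pruning and Retraining

The DSD and IHT algorithms of [1] both end by running Reptile without a mask. We let this last phase start from any $\theta_0\in\Theta_k$. Pre-training, mask selection and all earlier rounds may thus depend on $S$ arbitrarily. The phase performs

$$
\theta_{u+1}=\theta_u+\frac{\beta_u}{s}\sum_{l=1}^s\big(\Phi_{T_{i_{u,l}}}(\theta_u)-\theta_u\big),\qquad u=0,\dots,n-1,
$$

with fixed rates $0\le\beta_u\le\beta$ and fresh independent uniform indices $i_{u,l}\in[M]$. We write $\mathbb E_\omega$ for expectation over these indices. We also allow full-batch retraining, which averages over all $M$ tasks and is denoted by $s=\infty$. In that case $\mathbb E_\omega$ can be dropped.

The amplification of retraining is measured by

$$
\lambda=\Lambda-1,\qquad K=\prod_{u<n}(1+\beta_u\lambda),\qquad \kappa=(1+\eta tH)\,K\sqrt{1+\beta\lambda M/s}.
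$$

### 4.2 Generalization Analysis for the Dense Output

Let $\varphi(x)=x\sqrt{\log(e+1/x)}$. Our main result is the following.

**Theorem 3.** *Assume (2), and let $D=d(\kappa\Lambda GR/B)+\log(1/\delta)$. With probability at least $1-\delta$ over $S$, simultaneously for all $\theta_0\in\Theta_k$,*

$$
\mathbb E_\omega\big|\mathcal R(\theta_n)-\mathcal R_S(\theta_n)\big|\le CB\left[\sqrt{\frac DM}+\varphi\Big(\frac{\kappa\sqrt D}{M}\Big)\right].
$$

All $p$ weights of $\theta_n$ are trained on $S$, yet $p$ appears only inside a logarithm.

For comparison, full-batch retraining from a fixed point is $O(B\kappa/M)$-uniformly stable by the usual expansion argument [6]. Applying [13] on a net gives a second term of order at least $B\kappa D/M$. If $D=M^{0.9}$, that term is vacuous once $\kappa$ reaches $M^{0.1}$. Theorem 3 keeps the rate $B\sqrt{D/M}$ until $\kappa$ is nearly $M^{0.5}$, and is informative until $\kappa$ reaches order $M^{0.55}$.

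**Corollary 1.** *On the event of Theorem 3, the following hold for $M\ge2$.*

1. *If $t=1$ and $\kappa\le\sqrt{M/\log M}$, then (1) bounds $\mathbb E_\omega|\mathcal R(\theta_n)-\mathcal R_S(\theta_n)|$.*
2. *For full-batch retraining and $0<\varepsilon\le1/2$, the gap is at most $\varepsilon B$ whenever*

$$
M\ge C\left(\frac D{\varepsilon^2}+\frac{\kappa\sqrt{D\log(1/\varepsilon)}}{\varepsilon}\right).
$$

Both terms in Theorem 3 are needed.

**Theorem 4.** *Let $B=G=H=R=\eta=t=1$. Consider $n\ge4$ full-batch steps with $\beta_u=1$, so that $K=2^n$ and $\kappa=2K$. If $p\ge14M$, there is a task distribution obeying Assumption 1 such that, with probability at least $c$,*

$$
\sup_{\theta_0\in\Theta_k}\big(\mathcal R(\theta_n)-\mathcal R_S(\theta_n)\big)\ge c\min\left\{1,\ \sqrt{\frac{d(K)}M}+\frac{K\sqrt{d(K)}}M\right\}.
$$

Here $D\asymp d(K)$ for constant $\delta$. In this over-parameterized setting, the threshold for a small constant gap with a small constant failure probability is therefore $M\asymp D+\kappa\sqrt D$.

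**Remark 2.** If the loss dominates the zero-one loss, Theorems 1 and 3 also bound the population classification error minus the empirical surrogate risk. This extends the margin corollary of [1] to multi-step adaptation and to the dense output.

## 5 Conclusion

We determined the worst-case uniform gap of sparse meta-initializations and extended the guarantee to the network obtained by dense retraining. Two questions remain: whether $\varphi(x)$ can be replaced by $x$, and what the optimal dependence on small batch sizes is. Our lower bounds concern the class of losses in Assumption 1, so particular architectures may generalize better.

## A Proofs of Results

### A.1 Proof of Theorem 1

We begin with a standard chaining estimate.

**Lemma 1.** *Suppose that $|h_\theta(T)|\le a$ and that $\theta\mapsto h_\theta(T)$ is $L$-Lipschitz for every $T$. For $|I|=m$ and $q\ge2$, the variable $X=\sup_{\theta\in\Theta_k}|(P_I-P)h_\theta|$ satisfies*

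$$\|X\|_{L_q}\le Ca\sqrt{(d(LR/a)+q)/m}.$$

*Proof.* For $0<u\le1$, the sup-norm covering number of the class obeys $\log\mathcal N(au)\le d(LR/a)+k\log(2/u)$. Symmetrization and Dudley's inequality [17, Chapter 8] give

$$
\mathbb EX\le\frac{Ca}{\sqrt m}\int_0^1\sqrt{\log(2\mathcal N(au))}\,du\le Ca\sqrt{d(LR/a)/m},
$$

where we used $d(\cdot)\ge k$. Changing one task changes $X$ by at most $2a/m$. McDiarmid's inequality then yields $\|X-\mathbb EX\|_{L_q}\le Ca\sqrt{q/m}$. ∎

*Proof of Theorem 1.* Write $F(\theta;T)=g_T(\theta)+[F(\theta;T)-g_T(\theta)]$. The first summand is bounded by $B$ and is $G$-Lipschitz. The second is $2G\Lambda$-Lipschitz, and its absolute value is at most $B_t$ because $\|\Phi_T(\theta)-\theta\|\le\eta tG$.

Apply Lemma 1 to each summand with $q=2+\log(1/\delta)$, and use $\mathbb P(X>e\|X\|_{L_q})\le e^{-q}\le\delta/2$. The trivial bound $X\le2a$ supplies the minimum in $\Psi$. ∎

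### A.2 Proof of Theorem 2

We use the following special case of the theorem in [19]. There is a universal $c_0\in(0,1)$ such that, for independent uniform signs $\epsilon_i$, coefficients with $|a_i|\ge1$, and $u>0$,

$$
\mathbb P\left(\frac1m\sum_{i=1}^ma_i\epsilon_i\ge c_0\min\{1,\sqrt{u/m}\}\right)\ge c_0e^{-u}.\tag{3}
$$

**Lemma 2.** *Let $p/2\le p'\le p$ and $0<r\le R/4$. There are $k$-sparse points $x_1,\dots,x_N\in\mathbb R^{p'}$ of norm at most $R$, with pairwise distances at least $2r$, such that $N\ge R/(2r)$ and $\log N\ge c\,d(R/r)$.*

*Proof.* Let $k'=\min\{k,p'\}\ge k/2$. A maximal $2r$-separated set in a $k'$-dimensional ball of radius $R$ has at least $(R/2r)^{k'}\ge(1+R/r)^{k'/3}$ points.

If $p'>4k'$, there are also at least $(p'/4k')^{k'/2}$ subsets of $[p']$ of size $k'$ whose pairwise intersections are smaller than $k'/2$ [18, Lemma 10.12]. Their indicator vectors, scaled by $R/\sqrt{k'}$, are $R$-separated. Take the larger family and use $\log(ep/k)\le\log(8e)+\log(p'/4k')$. ∎

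*Proof of Theorem 2.* Write $\theta=(x,z)\in\mathbb R^{p-1}\times\mathbb R$. For a radius $r$ chosen below, take the points of Lemma 2 and put $\theta^j=(x_j,0)$. A task is a uniform vector $\sigma\in\{0,1\}^N$, and all its examples have the same loss $f_\sigma$.

It suffices to arrange that $F(\theta^j;\sigma)=\text{const}+a\sigma_j$ for all $j$. Indeed, the gaps at the $N$ points are then independent. Set $\delta_0=c_0^2/4$ and apply (3) with $u=\log(c_0N/(2\delta))\ge\frac12\log(N/\delta)$. With probability at least $1-e^{-2\delta}>\delta$, some gap is at least

$$
c|a|\min\Big\{1,\sqrt{(d(R/r)+\log(1/\delta))/M}\Big\}.\tag{4}
$$

We give one construction for each term of the theorem, and use whichever gives the larger bound. Both use $\psi(v)=(1-\|v\|^2)_+^2$, which is $2$-Lipschitz and $8$-smooth. All functions constructed here and in A.4 have Lipschitz gradients, so smoothness can be checked by bounding the Hessian almost everywhere.

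*First term.* Take $r=B/(4G)$ and

$$f_\sigma(\theta)=\frac B{128}\sum_j\sigma_j\psi\big((\theta-\theta^j)/r\big).$$

The bumps have disjoint interiors. The gradient norm is at most $G/16$, and the Hessian norm is at most $G^2/B\le H$. Each $\theta^j$ is stationary, so $a=B/128$, and (4) is at least $c\Psi(B,GR)$.

*Second term.* If $\Lambda<4^{48}$, then $\Psi(B_t,\Lambda GR)\le C\Psi(B,GR)$ and we are done. Otherwise set $c_1=1/48$ and $\mu=1+c_1\eta H$. Concavity gives $\mu^{t/2}\ge\Lambda^{1/96}\ge2$. Also $\eta tH\ge\log\Lambda\ge1$, so $B_t\ge G^2/H$. Define

$$
r=\frac14\min\Big\{\frac GH,\frac{B_t}{G\mu^{t/2}}\Big\},\qquad
\Gamma(z)=\frac14\int_{-\infty}^z\min\{Hy,\,G,\,H(2B/G-y)\}_+\,dy,
$$

$$
f_\sigma(x,z)=\frac{3B}4-\Gamma(z)-c_1Hrz\sum_j\sigma_j\psi\big((\theta-\theta^j)/r\big).
$$

The function $\Gamma$ takes values in $[0,B/2]$ and is $G/4$-Lipschitz and $H/4$-smooth. The last term has value, gradient and Hessian bounded in norm by $c_1Hr^2$, $3c_1Hr$ and $12c_1H$, respectively. By (2), Assumption 1 holds and $r\le R/4$.

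If $\sigma_j=0$, then $\theta^j$ is stationary with loss $3B/4$. If $\sigma_j=1$, gradient descent from $\theta^j$ keeps $x=x_j$. On $[0,1]$, the derivative of $y(1-y^2)^2$ is at least $1-6y$. Considering $z\le r$ and $z\ge r$ separately, we obtain

$$
-\partial_zf_\sigma(x_j,z)\ge c_1\min\{H(z+r),G\}\qquad(0\le z\le B/G).\tag{5}
$$

The left side is nonnegative for all $z\ge0$, so the inner iterates $z_0=0,z_1,\dots,z_t$ are nondecreasing.

We claim that $z_t\ge z^*:=c_1B_t/(8G)$. This is clear if $z_t>B/G$. Otherwise (5) applies at every step, and there are two cases.

- If $z_{\lfloor t/2\rfloor}+r\ge G/(4H)$, each remaining step advances by at least $c_1\eta G/4$. Hence $z_t\ge c_1\eta tG/8\ge z^*$.
- If not, then $r=B_t/(4G\mu^{t/2})$, and each of the first $\lfloor t/2\rfloor+1$ steps multiplies $z+r$ by at least $\mu$. Hence $z_t\ge r(\mu^{t/2}-1)\ge B_t/(8G)\ge z^*$.

The decrease in loss is the same for all $j$ and all $\sigma$ with $\sigma_j=1$. It satisfies

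$$|a|\ge\Gamma(z^*)\ge\tfrac18z^*\min\{Hz^*,G\}\ge cB_t,$$

where the last step uses $B_t\ge G^2/H$. Finally, $GR\ge B_t$ gives $R/r\ge(\Lambda GR/B_t)^{1/96}$, so $d(R/r)\ge d(\Lambda GR/B_t)/96$. Thus (4) is at least $c\Psi(B_t,\Lambda GR)$. ∎

### A.3 Proof of Theorem 3 and Corollary 1

For nonempty $U\subseteq[M]$, let $\theta_u^U$ denote retraining from $\theta_0$ using only the tasks in $U$. In the full-batch case, each step averages over $U$.

For minibatches we couple all these runs. The randomness $\omega$ assigns to each slot $(u,l)$ an independent infinite sequence of i.i.d. uniform indices in $[M]$. The run on $U$ uses the first index in that sequence belonging to $U$. For fixed $\omega$, the output $\theta_n^U$ depends only on $\theta_0$ and $(T_i)_{i\in U}$.

Write $v_i(\theta)=\Phi_{T_i}(\theta)-\theta$. Its norm is at most $G_t:=\eta tG$, and its Lipschitz constant is at most $\eta H\sum_{j<t}(1+\eta H)^j=\lambda$. Consequently, $\theta_0\mapsto\theta_n^U$ is $K$-Lipschitz. Put $L=G\Lambda$ and $\gamma=4B\kappa/M$.

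**Lemma 3.** *Fix $S$, $\theta_0$ and $U$. Obtain $U'$ by deleting a uniformly random set of $m\ge1$ indices from $U$, where $|U|-m\ge M/2$. Then*

$$L^2\,\mathbb E_{U',\omega}\|\theta_n^U-\theta_n^{U'}\|^2\le\gamma^2m.$$

*Proof.* Let $i_{u,l}$ and $i'_{u,l}$ be the indices used by the two runs. Evaluate both update directions along the run on $U$, and write

$$
\frac1s\sum_l\big(v_{i'_{u,l}}(\theta_u^U)-v_{i_{u,l}}(\theta_u^U)\big)=b_u+\zeta_u,
$$

$$
b_u=\frac1{|U'|}\sum_{i\in U'}v_i(\theta_u^U)-\frac1{|U|}\sum_{i\in U}v_i(\theta_u^U).
$$

In the full-batch case the difference of directions is $b_u$, and $\zeta_u=0$.

The point $\theta_u^U$ is independent of $U'$. The variance formula for sampling without replacement therefore gives

$$
\mathbb E\|b_u\|^2\le\frac{G_t^2m}{|U'|(|U|-1)}\le b^2,\qquad b:=\frac{2G_t\sqrt m}M.
$$

Given $U'$, the $\zeta_u$ are martingale differences. The slots are independent, and the two indices in a slot differ with probability $m/|U|$. Hence $\mathbb E\|\zeta_u\|^2\le\sigma^2:=8G_t^2m/(sM)$.

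Let $e_u=(\mathbb E\|\theta_u^U-\theta_u^{U'}\|^2)^{1/2}$. Summing the updates, and using Minkowski's inequality and the orthogonality of the $\zeta_j$, gives

$$
e_u\le\sum_{j<u}\beta_j(\lambda e_j+b)+\sigma\Big(\beta\sum_{j<u}\beta_j\Big)^{1/2}.
$$

With $a=\frac\sigma2\sqrt{\beta/\lambda}$, the last term is at most $a(1+\lambda\sum_{j<u}\beta_j)$. So $\tilde e_u=e_u+a+b/\lambda$ satisfies $\tilde e_u\le2a+b/\lambda+\sum_{j<u}\beta_j\lambda\tilde e_j$. By induction,

$$
e_n\le(2a+b/\lambda)K\le\frac{4G_tK\sqrt m}{\lambda M}\sqrt{1+\beta\lambda M/s}.
$$

Finally, $\lambda\ge\eta tH$ and (2) imply $LG_t/\lambda=G(G_t+G_t/\lambda)\le G^2(\eta t+1/H)\le B(1+\eta tH)$. ∎

*Proof of Theorem 3.* The case $M=1$ is trivial, so assume $M\ge2$. Put $D'=D+k\log M$.

*Step 1: random holdout sets.* Let $\pi$ be an independent uniform permutation of $[M]$, and let $J=\lfloor\log_2M\rfloor-1$. Define

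$$
I_{-1}=\emptyset,\qquad I_j=\pi([2^j]),\qquad E_j=I_j\setminus I_{j-1}\qquad(0\le j\le J).
$$

For $-1\le j\le J$, put $U_j=[M]\setminus I_j$ and $h_j=F(\theta_n^{U_j};\cdot)$. The signed gap equals $\mathbb E_\pi(P_{E_0}-P)h_{-1}$.

For fixed $S,\omega,\theta_0$, the function $h_j-h_{j+1}$ is determined by $(I_j,I_{j+1})$. Given these two sets, with $j\ge0$, both $E_0$ and $E_j$ are uniform subsets of $I_j$ of their respective sizes. So $P_{E_0}$ and $P_{E_j}$ both have conditional mean $P_{I_j}$. Likewise, $P_{E_0}$ has mean $P_{I_J}$ given $I_J$. Telescoping yields

$$
\mathcal R_S(\theta_n)-\mathcal R(\theta_n)=\mathbb E_\pi(P_{I_J}-P)h_J+X(\theta_0),\tag{6}
$$

where

$$
X(\theta_0)=\mathbb E_\pi\Big[(P_{E_0}-P)(h_{-1}-h_0)+\sum_{j=0}^{J-1}(P_{E_j}-P)(h_j-h_{j+1})\Big].
$$

*Step 2: the holdout term.* Condition on $\pi$, $\omega$ and the tasks in $U_J$. Then $h_J$, indexed by $\theta_0$, is a fixed class that is bounded by $B$ and $LK$-Lipschitz. It is independent of the more than $M/4$ tasks in $I_J$.

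Lemma 1 and Jensen's inequality bound the $L_q$ norm of $Y=\mathbb E_{\pi,\omega}\sup_{\theta_0}|(P_{I_J}-P)h_J|$ by $CB\sqrt{(d(LKR/B)+q)/M}$. Since $K\le\kappa$, Markov's inequality gives $Y\le CB\sqrt{D/M}$ with probability at least $1-\delta/2$.

*Step 3: normalized increments.* Fix $\theta_0$ and define

$$
\Delta_j=\min\{B,L\|\theta_n^{U_j}-\theta_n^{U_{j+1}}\|\}\qquad(-1\le j<J),
$$

$$
Z_j=\sqrt{|E_j|}\,(P_{E_j}-P)(h_j-h_{j+1})/\Delta_j\qquad(0\le j<J),
$$

with $0/0=0$. Then $|h_j-h_{j+1}|\le\Delta_j$ pointwise. For every sample $S$, Lemma 3 gives

$$
\mathbb E_{\pi,\omega}\Delta_{-1}^2\le\gamma^2,\qquad \mathbb E_{\pi,\omega}\Delta_j^2\le\min\{B^2,\gamma^22^j\}\quad(j\ge0).\tag{7}
$$

Now fix $\pi$ and $\omega$. The tasks in $U_j$ determine $h_j-h_{j+1}$, $\Delta_j$ and all $Z_l$ with $l>j$. They are independent of the tasks in $E_j$. Conditionally on them, Hoeffding's lemma gives $\mathbb Ee^{xZ_j}\le e^{x^2/2}$ for all real $x$. Averaging over $x\sim N(0,1/2)$ gives $\mathbb Ee^{Z_j^2/4}\le\sqrt2$.

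Integrating out $E_0,E_1,\dots$ in that order and applying Jensen's inequality, we obtain

$$
\mathbb E_S\exp\Big(\frac14\sum_j\mathbb E_{\pi,\omega}Z_j^2\Big)\le2^{J/2}.
$$

Take a net of $\Theta_k$ with radius $B/(LK\sqrt M)$ and log-cardinality at most $CD'$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every net point satisfies

$$\sum_j\mathbb E_{\pi,\omega}Z_j^2\le CD'.\tag{8}$$

*Step 4: summing the scales.* Fix a net point. Each increment in $X$ has absolute value at most $2\Delta_j$. By (7), the initial increment and those with $2^j\le D'$ contribute at most $C\gamma\sqrt{D'}$ to $\mathbb E_\omega|X|$.

For the remaining increments, use Cauchy–Schwarz over $(j,\pi,\omega)$, together with (7), (8) and $|E_j|\ge2^{j-1}$. Their contribution is at most

$$
C\sqrt{D'}\Big(\sum_{j:\,2^j>D'}\min\{\gamma^2,B^22^{-j}\}\Big)^{1/2}\le CB\,\varphi(\gamma\sqrt{D'}/B).
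$$

The inequality holds because at most $1+(\log_2(B^2/(\gamma^2D')))_+$ summands equal $\gamma^2$, and the others sum to at most $2\gamma^2$.

By (6), $X$ is $4LK$-Lipschitz. Passing from the net to $\Theta_k$ therefore costs at most $4B/\sqrt M$. The function $\varphi$ is increasing and satisfies $\varphi(ax)\le a\varphi(x)$ for $a\ge1$. We have thus bounded the gap by

$$CB\big[\sqrt{D/M}+\varphi(\kappa\sqrt{D'}/M)\big].$$

If $\kappa\ge M^{1/4}$, then (2) gives $D'\le5D$, and the theorem follows. Otherwise $D'\le D\log(eM)$ gives $\varphi(\kappa\sqrt{D'}/M)\le CM^{-3/4}\sqrt D\log(eM)\le C\sqrt{D/M}$. ∎

*Proof of Corollary 1.* In part 1,

$$\varphi(\kappa\sqrt D/M)\le\kappa\sqrt{D\log(e+M)}/M\le C\sqrt{D/M},$$

and $D$ is at most a constant times the numerator in (1). Part 2 follows from the monotonicity of $\varphi$ and the estimate $\varphi(a\varepsilon/\sqrt{\log(1/\varepsilon)})\le C\sqrt a\,\varepsilon$ for $0<a\le1$. ∎

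### A.4 Proof of Theorem 4

In this construction, the first retraining step writes a faint copy of the sample into the pruned weights. The sparse initialization selects a decoder for that copy, and the remaining steps amplify the decoded signal.

Tasks are uniform on $[2M]$. Let $\nu\in\mathbb Z_{\ge0}^{2M}$ be the vector of task counts in $S$. For $V\subseteq[2M]$, put

$$\nu(V)=\sum_{i\in V}\nu_i,\qquad \operatorname{adv}(\nu,V)=\frac{\nu(V)}M-\frac{|V|}{2M}.$$

Let $p'=p-4M-3\ge p/2$. A *$(\rho,\alpha)$-code* consists of a set $\mathcal C$ of count vectors and, for each $\nu\in\mathcal C$, a $k$-sparse point $x_\nu$ in the unit ball of $\mathbb R^{p'}$ and a set $V_\nu\subseteq[2M]$. We require $\operatorname{adv}(\nu,V_\nu)\ge\alpha$ and

$$
V_\nu\ne V_{\nu'}\quad\Longrightarrow\quad\Big\|\Big(x_\nu,\frac\nu{4M}\Big)-\Big(x_{\nu'},\frac{\nu'}{4M}\Big)\Big\|\ge2\rho.
$$

**Lemma 4.** *There is a $(\rho,\alpha)$-code with $\mathbb P(\nu\in\mathcal C)\ge c$, $\rho\le1/K$ and*

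$$K\rho\alpha\ge c\min\big\{1,\sqrt{d(K)/M}+K\sqrt{d(K)}/M\big\}.$$

*Proof.* Take $x_1,\dots,x_N$ from Lemma 2 with $r=1/K$, so that $\log N\ge c\,d(K)$. We construct two codes.

*First code.* Draw independent uniform subsets $V^1,\dots,V^N$ of $[2M]$. Since $\sum_i(2\nu_i-1)=0$, each $\operatorname{adv}(\nu,V^j)$ is distributed as $\frac1{4M}\sum_i(2\nu_i-1)\epsilon_i$. Moreover, $|2\nu_i-1|\ge1$.

Apply (3) with $u=\log N$. For each $\nu$, with probability at least $1-e^{-c_0}$, some $j$ has advantage at least $\alpha=c\min\{1,\sqrt{d(K)/M}\}$. By Fubini's theorem, we can fix the sets so that this holds on a set $\mathcal C$ of probability at least $1-e^{-c_0}$. Assign $(x_\nu,V_\nu)=(x_j,V^j)$ for a successful $j$. This is a $(1/K,\alpha)$-code.

*Second code.* Let $h=\min\{M,\log N\}/12$. For each $j\in[N]$ and each $V$ of size $M$, draw an independent exponential variable $\xi_{j,V}$ of rate 12. Call $j$ successful for $\nu$ if both of the following hold:

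- $\max_V\xi_{j,V}\le M/4$;
- the largest score $\nu(V)+\xi_{j,V}$ exceeds all others by at least $h$.

For every real $a$, we have $\mathbb P(\xi_{j,V}\ge a+h)\ge e^{-12h}\mathbb P(\xi_{j,V}\ge a)$. Conditioning on the other scores and summing over the possible winners shows that the second condition has probability at least $e^{-12h}$. Hence $j$ succeeds with probability at least

$$e^{-12h}-4^Me^{-3M}\ge e^{-12h}/3\ge1/(3N).$$

Fix the shifts so that the set $\mathcal C$ of count vectors with a successful index has probability at least $1-e^{-1/3}$. For $\nu\in\mathcal C$, choose a successful $j$, set $x_\nu=x_j$, and let $V_\nu$ be the winner. Some set of size $M$ contains the support of $\nu$, so $\nu(V_\nu)\ge3M/4$. The advantage is therefore at least $1/4$.

Suppose that $\nu$ and $\nu'$ use the same $j$ but have different winners. Adding their two margin inequalities gives $\langle\nu-\nu',\mathbf 1_{V_\nu}-\mathbf 1_{V_{\nu'}}\rangle\ge2h$. Since the counts are integers,

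$$\|\nu-\nu'\|^2\ge\|\nu-\nu'\|_1\ge2h.$$

If they use different indices, then $\|x_\nu-x_{\nu'}\|\ge2/K$. We obtain a $(\rho,1/4)$-code with $\rho=\min\{1/K,\sqrt h/(6M)\}$.

If $d(K)\ge M$, the first code proves the lemma. Otherwise $h\ge c\,d(K)$, and the better of the two codes does. ∎

**Lemma 5.** *There is a universal $c_2\in(0,1)$ with the following property. Let $Q$ be a finite subset of a Euclidean space, let $e$ be a unit vector orthogonal to all points of $Q$, and let $0<\rho\le1$. There is a function $\chi$ whose gradient equals $c_2\rho e$ on $Q$ and which vanishes, together with its gradient, at distance at least $\rho$ from $Q$. Its absolute value, Lipschitz constant and smoothness constant are at most $1/8$.*

*Proof.* By Lasry–Lions regularization [20], every bounded $1$-Lipschitz function is uniformly within $1/4$ of a $1$-Lipschitz, $C$-smooth function, with $C$ independent of dimension. Apply this to $\min\{1,\operatorname{dist}(\cdot,Q/\rho)\}$. Compose the result with a fixed smooth $[0,1]$-valued function that equals 1 below $1/4$ and 0 above $3/4$, and rescale.

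We obtain $\psi_Q$ with values in $[0,1]$, equal to 1 on $Q$ and to 0 at distance at least $\rho$. It is $C_1/\rho$-Lipschitz and $C_1/\rho^2$-smooth for a universal $C_1\ge1$. Take $\chi(\theta)=c_2\rho\langle e,\theta\rangle\psi_Q(\theta)$ with $c_2=1/(24C_1)$. Since $|\langle e,\theta\rangle|\le\rho$ on the support of $\psi_Q$, the product rule gives all the claims. ∎

*Proof of Theorem 4.* Fix the code from Lemma 4, and write

$$\theta=(x,z,\tau,y,w)\in\mathbb R^{p'}\times\mathbb R^{2M}\times\mathbb R\times\mathbb R^{2M+1}\times\mathbb R.$$

Choose $1/2$-separated unit vectors $e_V\in\mathbb R^{2M+1}$, one for each $V\subseteq[2M]$. They exist because the unit ball of $\mathbb R^{2M}$ contains $2^{2M}$ points that are $1/2$-separated, and these can be lifted to a hemisphere.

*Step 1: the amplifier.* Let $W_0(a)=\max\{a/2,a-\rho/2\}$. Define $a_2=c_2\rho$ and $a_{u+1}=a_u+W_0(a_u)$ for $2\le u<n-2$. Then put

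$$b=W_0(a_{n-2}),\qquad a_{n-1}=a_{n-2}+b,\qquad a_n=a_{n-2}+2b.$$

The recursion multiplies $a_u$ by a factor between $3/2$ and 2. It reaches $\rho$ within a universal number of steps, and from then on $a_u-\rho/2$ doubles at each step. Since $\rho\le2^{-n}$,

$$cK\rho\le b\le1/16,\qquad 3b\le a_n\le4b.$$

For $a\ge0$, set

$$W(a)=\int_0^a\min\{W_0(v),\,b,\,(1-v)/2\}_+\,dv.$$

Both $W$ and $W'$ take values in $[0,b]$, and $a_{u+1}=a_u+W'(a_u)$ for $2\le u<n$. The Hessian of $W(\|y\|)$ has eigenvalues $W''(\|y\|)$ and $W'(\|y\|)/\|y\|$. Its norm is at most 1 almost everywhere, and at most $1/2$ where $\|y\|\le\rho$ or $\|y\|\ge2b$.

*Step 2: the losses.* Define

$$q(a)=\int_{-\infty}^a\Big(\tfrac14-\tfrac12\operatorname{dist}\big(v,[0,\tfrac14]\big)\Big)_+dv.$$

Then $0\le q\le3/16$, $0\le q'\le1/4$, $q'=1/4$ on $[0,1/4]$, and $q$ is $1/2$-smooth.

For each $V$ used by the code, let $\chi_V$ be given by Lemma 5 with radius $\rho$, direction $e_V$ in the $y$ block, and set

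$$Q_V=\{(x_\nu,\nu/(4M),1/4,0,0):\nu\in\mathcal C,\ V_\nu=V\}.$$

The open $\rho$-neighborhoods of these sets are disjoint and lie in $\{\|y\|\le\rho\}$.

For each task $i$, let $\tilde\chi_i(y,w)$ be given by Lemma 5 with radius $b/2$, the $w$ direction, and set $\{(a_ne_V,0):V\ni i\}$. It is supported in $\{\|y\|\ge a_n-b/2\}\subseteq\{\|y\|\ge2b\}$.

The support and query losses are

$$
f_i(\theta)=\frac34-q(z_i)-q(\tau)-W(\|y\|)-\sum_V\chi_V(\theta)-\tilde\chi_i(y,w),\qquad g_i(\theta)=1-q(w).
$$

The preceding bounds show that both take values in $[0,1]$ and are $1$-Lipschitz. The terms $q(z_i)$, $q(\tau)$ and $W(\|y\|)$ act on separate coordinates. Their joint Hessian thus has norm at most 1, and at most $1/2$ on the supports of the last two terms. Those two terms add at most $1/4$. Hence Assumption 1 holds.

*Step 3: the trajectory.* Suppose that $\nu\in\mathcal C$, and start from $\theta_0=(x_\nu,0,0,0,0)\in\Theta_k$. Retraining is gradient descent with unit step on $\sum_i(\nu_i/M)f_i$. The first step reaches

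$$\theta_1=(x_\nu,\nu/(4M),1/4,0,0)\in Q_{V_\nu}.$$

The second step gives $\tau=1/2$ and $y=a_2e_{V_\nu}$. From then on $\tau\ge1/2$, so no $\chi_V$ acts again. By induction, $y=a_ue_{V_\nu}$ and $w=0$ at $\theta_u$ for $2\le u\le n$. No $\tilde\chi_i$ acts during retraining, because $a_{n-1}<a_n-b/2$.

*Step 4: the gap.* The points $a_ne_V$ are more than $b/2$ apart. The adaptation step on task $i$ from $\theta_n$ therefore produces $w=\frac{c_2b}2\mathbf 1\{i\in V_\nu\}$. Consequently,

$$F(\theta_n;i)=1-q(0)-\frac{c_2b}8\mathbf 1\{i\in V_\nu\},$$

and so

$$\mathcal R(\theta_n)-\mathcal R_S(\theta_n)=\frac{c_2b}8\operatorname{adv}(\nu,V_\nu)\ge cK\rho\alpha.$$

Lemma 4 gives the stated size of the gap and the stated probability. ∎
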